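# Near-optimal global tracking under input saturation for strict-feedback systems with bounded perturbations and unknown control gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance guarantees for saturated strict-feedback (SF) systems usually require an open-loop stable plant, a sufficiently large actuator, or assumed bounds on closed-loop signals. This study replaces these requirements with three plant conditions: the perturbations are bounded, the time-varying control gains have fixed signs and are bounded above and away from zero in magnitude, and the actuator dominates the matched perturbation by some positive margin. The bounds, the margin, and the signs are all unknown. A single state-feedback controller then brings the true tracking error from any initial state into an explicit region in finite time. Above a user-selected resolution, the radius and the settling time match worst-case lower bounds valid for all inputs, up to a gain-dependent constant and a loss factor that may grow arbitrarily slowly. This loss is characterized exactly: a deterministic controller with a bounded loss factor exists if and only if the system order is at most two. A semiglobal extension covers perturbations of linear growth.

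## 1. Introduction

Many actuation systems have an SF form, in which each subsystem (SS) is driven by the state of the next. Funnel control (Ilchmann, Ryan, & Sangwin, 2002) and prescribed performance control (PPC) (Bechlioulis & Rovithakis, 2014) confine tracking errors without a plant model. Both extend to unknown control directions when the input is unconstrained (Berger, Ilchmann, & Ryan, 2021; Zhang & Yang, 2019).

Amplitude saturation makes the problem harder. Berger (2024) widened the funnel during saturation and proved boundedness for sufficiently large input limits. Mishra and Jagtap (2023), Trakas and Bechlioulis (2026), and Dong, Guo, and Berger (2026) worked under feasibility conditions on these limits. Ni, Huang, Rovithakis, and Yan (2026) removed such conditions, but assumed bounded-input bounded-state stability, which excludes even an integrator.

For integrator chains, global stabilization by bounded feedback is classical (Teel, 1992). Marconi and Isidori (2000) allowed time-varying gains with known signs and bounds, and Ye (2003) used switching to regulate feedforward systems with unknown parameters. Mismatched disturbances of arbitrary size were treated for known gains by Wang, Saberi, Stoorvogel, and Grip (2012) and by Chitour, Harmouche, and Laghrouche (2015).

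Shahna, Humaloja, and Mattila (2025) considered unknown gains, unknown directions, mismatched perturbations, and saturation together. Theorem 4.1 of their model reference-based control (MRBC) framework states exponential convergence to a residual region. However, its radius contains three closed-loop signals: $(g_i-1)x_{i+1}$, the saturation excess, whose boundedness is assumed, and the reciprocal of a barrier distance. The radius is therefore not determined by the plant data. Moreover, the barriers constrain the states of an estimator rather than those of the plant.

To obtain an a priori guarantee, this paper develops a rescaled-threshold control (RTC) framework with two stages:

(1) SS-level feedbacks keep normalized errors inside thresholds generated by one scalar. They combine the recursion of PPC with the time-scale separation of nested-saturation and low-gain designs.

(2) A supervisor shrinks the thresholds. When one is reached, it enlarges all of them and reverses the direction estimate of the SS concerned. The rescaling follows the zooming idea of Liberzon and Nešić (2007). Switching directions by monitoring an error bound appears in Oliveira, Peixoto, and Hsu (2015) and in Liu, Dong, Zhang, and Zhou (n.d.).

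**Inputs**: the measured state, the reference, and the actuator limits.

**Outputs**: a control signal within these limits.

**Design parameters**: one constant $\varepsilon$ and one scalar function $\omega$, for any order $n$.

Relative to this literature, the paper makes three contributions.

(1) For bounded perturbations, nondegenerate bounded gains, and any positive actuator margin (Assumption 2.1), Theorem 4.1 gives a global, uniform, finite-time estimate of the true error. It makes no assumption on closed-loop signals (unlike Shahna et al., 2025), requires no open-loop stability (unlike Ni et al., 2026), and uses no knowledge of the gains (unlike Chitour et al., 2015; Marconi & Isidori, 2000; Wang et al., 2012).

(2) Above the resolution $\varepsilon$, the radius and settling time have the best worst-case order, up to an arbitrarily slowly growing factor (Theorem 2.1 and Corollary 4.1).

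(3) For deterministic controllers, this factor can be removed exactly when $n\le2$ (Theorem 5.2). For $n\ge3$, any controller with optimal-order disturbance rejection on the nominal chain is destabilized by a disturbance-free plant with positive gains (Theorem 5.1). To our knowledge, this obstruction is new.

Section 2 formulates the problem, Section 3 designs the controller, and Section 4 states its guarantees. Section 5 examines their sharpness and scope, and Section 6 concludes.

## 2. Performance limits of an uncertain SF system

### 2.1. Model problem

Consider

$$\dot x_i=g_i(x,t)\,x_{i+1}+\phi_i(x,t),\quad i=1,\dots,n,\qquad x_{n+1}=u\in[u_{min},u_{max}]. \tag{1}$$

The functions $g_i$ and $\phi_i$ are locally bounded, measurable in $t$, and continuous in $x$. In the notation of Shahna et al. (2025), $\phi_i=f_i+d_i+\Gamma_i$. Dependence on the whole state is allowed. Solutions are understood in the Carathéodory sense and need not be unique.

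### 2.2. Transformation into an error system

Let $U=(u_{max}-u_{min})/2>0$ and $u_c=(u_{max}+u_{min})/2$. Let $x^m(t)$ be a locally Lipschitz reference-model trajectory whose first component is the desired output $x_{1d}$, and put $x^m_{n+1}=u_c$. When no model is available, take $x^m=(x_{1d},0,\dots,0)$. Define

$$e_i=\frac{x_i-x_i^m}{U},\qquad v=\frac{u-u_c}{U},\qquad w_i=\frac{g_ix^m_{i+1}+\phi_i-\dot x_i^m}{U}.$$

Then (1) becomes

$$\dot e_i=g_ie_{i+1}+w_i,\quad i=1,\dots,n,\qquad e_{n+1}=v\in[-1,1]. \tag{2}$$

The error is measured by the homogeneous norm

$$\|e\|_h=\max_{1\le i\le n}|e_i|^{1/(n+1-i)},\qquad\text{so that}\qquad |x_1-x_{1d}|\le U\|e\|_h^n. \tag{3}$$

**Assumption 2.1.** There are unknown $K\ge1$, $\delta\ge0$, and $\sigma_i\in\{-1,1\}$ such that, for almost all $t$ and all $e$,

$$\frac1K\le\sigma_ig_i\le K\ \ (i\le n),\qquad |w_i|\le\delta^{\,n-i}\ \ (i<n),\qquad |g_n|-|w_n|\ge\frac1K. \tag{4}$$

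The class of these plants is denoted by $\mathcal P(K,\delta)$. A *nominal chain of level $\delta$* has all $g_i=1$, $w_n=0$, and $|w_i|\le\delta^{n-i}$ for $i<n$. It belongs to $\mathcal P(K,\delta)$ for every $K$.

**Remark 2.1.** With the default $x^m$, a finite $\delta$ exists whenever the $\phi_i$ and $\dot x_{1d}$ are bounded. The mismatched perturbations may be arbitrarily large compared with $U$. Only $w_n$ must be dominated by the actuator.

**Remark 2.2.** Shahna et al. (2025) do not require a margin, a lower gain bound, or a bounded $f_i$. None of these conditions can simply be omitted from a global a priori result. For $\dot e=v+1$, $\dot e=\exp(-t)v$, and $\dot e=e+v$, no input with $|v|\le1$ gives an ultimate bound independent of $e(0)$. Unbounded $f_i$ are admitted by the regional part of Theorem 4.1.

### 2.3. Limits valid for every input

The following elementary bounds, of Landau–Kolmogorov type, provide the benchmark.

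**Theorem 2.1.** *Consider a nominal chain and any measurable input with $|v|\le1$, possibly chosen with knowledge of the future.*

*(a) If $w=0$ and $e(0)=(r^n,0,\dots,0)$, then $e_1(t)\ge r^n-t^n/n!$.*

*(b) Let $\delta>0$ and $i<n$. If $w_i=\delta^{n-i}\sin(4t/\delta)$ and the other perturbations vanish, then $\limsup_{t\to\infty}|e_1(t)|\ge(\delta/(4n))^n$ from every initial state.*

**Proof.** Given in Appendix A.

In the worst case, the residual radius is thus at least of order $\delta$, and the settling time from a large error is at least of order $\|e(0)\|_h$. Part (a) also rules out a global estimate $|e_1(t)|\le A|e(0)|\exp(-\lambda t)+B$ with fixed $A,B,\lambda>0$. Indeed, letting $r\to\infty$ would give $1\le A\exp(-\lambda t)$ for every $t$.

## 3. Designing the RTC for tracking control

### 3.1. Tracking performance thresholds

Choose $\varepsilon>0$ and a *loss function*, meaning a nondecreasing $\omega:[1,\infty)\to[1,\infty)$ for which $\omega(r)/r$ is nonincreasing. Equivalently, $\log\omega$ is a nonnegative, nondecreasing, 1-Lipschitz function of $\log r$. An example is $\omega(r)=1+\log r$. Define

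$$\Omega(r)=\bar r\,\omega(\bar r/\varepsilon),\qquad \bar r=\max\{r,\varepsilon\}. \tag{5}$$

Then $\Omega$ is nondecreasing, and $\Omega(cr)\le c^2\Omega(r)$ for $c\ge1$.

**Remark 3.1.** Unbounded loss functions can grow arbitrarily slowly. If $\chi\ge1$ is nondecreasing and unbounded, then $\omega(r)=\inf_{1\le q\le r}\chi(q)r/q$ is a loss function with $\min\{\sqrt r,\chi(\sqrt r)\}\le\omega(r)\le\chi(r)$.

The controller stores a scale $R\ge\varepsilon$ and direction estimates $s_1,\dots,s_n\in\{-1,1\}$. Its thresholds are

$$M=\omega(R/\varepsilon)^{1/n},\qquad o_i=R^{\,n+1-i}M^{(n-i)(n+1-i)/2},\quad i=1,\dots,n+1. \tag{6}$$

In particular, $o_{n+1}=1$. The number $M$ separates the time scales of adjacent SSs.

### 3.2. Control under amplitude saturation

With $\operatorname{sat}(a)=a/\max\{1,|a|\}$, let

$$y_i=\frac{e_i}{o_i},\qquad z_1=y_1,\qquad z_{i+1}=y_{i+1}+4s_iz_i\ \ (i<n),\qquad v=-s_n\operatorname{sat}(2z_n). \tag{7}$$

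The input $u=u_c+Uv$ respects the actuator limits, and no signal is differentiated.

### 3.3. Supervisor

Start from $R_0=\max\{\varepsilon,6\|e(0)\|_h\}$ and arbitrary $s_i$. While $\max_i|z_i|<1$, the $s_i$ are constant and

$$\dot R=-\frac1{\omega(R/\varepsilon)}\ \text{ if }R>\varepsilon,\qquad \dot R=0\ \text{ if }R=\varepsilon. \tag{8}$$

When $\max_i|z_i|$ reaches $1$, a *reset* takes place:

$$R^+=16R,\qquad s_i^+=-s_i\ \text{ if }|z_i|=1,\qquad s_i^+=s_i\ \text{ otherwise}. \tag{9}$$

The right-hand sides of (9) are left limits, and controller signals are right-continuous.

### 3.4. Stability at the SS level

**Theorem 3.1.** *Apply (6)–(9) to a plant in $\mathcal P(K,\delta)$.*

*(a) At $t=0$ and immediately after each reset, $\max_i|z_i|\le1/2$.*

*(b) Consider an interval that begins at such a time and contains no further reset. Suppose that*

$$R\ge2K\delta,\qquad M\ge80nK^2 \tag{10}$$

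*throughout it. If $s_i=\sigma_i$, then $|z_i|\le1/2$ on this interval, whether or not the other direction estimates are correct.*

**Proof.** Given in Appendix B.

Under (10), a reset therefore reverses only wrong estimates. No search over the $2^n$ sign patterns is needed.

## 4. Stability of the RTC framework

Define

$$\theta=\min\{r\ge1:\omega(r)\ge(80nK^2)^n\},\qquad N=16^{n+1}\max\{2K,\theta\},\qquad C=5N^2. \tag{11}$$

These numbers depend only on $n$, $K$, and $\omega$, and the controller does not use them. If $\omega$ is unbounded, they are finite for every $K$.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\theta$ be finite. For every initial state, each maximal solution of (2) and (6)–(9) exists on $[0,\infty)$, has bounded $R$, and has finitely many resets on bounded intervals. Moreover,*

$$\|e(t)\|_h\le C\,\Omega\big(\max\{\|e(0)\|_h,\delta\}\big)\qquad\text{for all }t\ge0, \tag{12}$$

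$$\|e(t)\|_h\le C\,\Omega(\delta)\qquad\text{for all }t\ge C\,\Omega(\|e(0)\|_h). \tag{13}$$

*If, in addition, $\theta=1$ and $2K\delta\le\varepsilon$, then at most $n$ resets occur. In that case,*

$$|x_1-x_{1d}|<U\varepsilon^n\omega(1)^{(n-1)/2} \tag{14}$$

*outside a bounded set of times of measure at most $C\,\Omega(\|e(0)\|_h)$.*

*The conclusions persist when (4) holds only on a region $\|e\|_h<\rho$, provided that $\rho$ exceeds the right-hand side of (12).*

**Proof.** Given in Appendix C.

With $T=C\Omega(\|e(0)\|_h)$, (12) and (13) imply

$$\|e(t)\|_h\le T\exp\big(\lambda(T-t)\big)+C\Omega(\delta)\qquad\text{for every }\lambda>0.$$

Exponential convergence to the residual region thus holds at every rate, uniformly on bounded sets of initial errors.

### 4.1. Prescribed tracking performance

The internal thresholds (6) are enlarged at resets, but (12) and (13) hold across resets. Hence a nonincreasing prescribed bound $o(t)$ on $|e_1|$ is met whenever

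$$o(T)>\big(C\Omega(\max\{\|e(0)\|_h,\delta\})\big)^n,\qquad \inf_t o(t)>\big(C\Omega(\delta)\big)^n.$$

To compare this with what is physically possible, call a nonincreasing function $o$ *attainable for $(r,\delta)$* if, for every nominal chain of level $\delta$ and every $\|e(0)\|_h\le r$, some input with $|v|\le1$ keeps $|e_1|\le o$. That input may anticipate the disturbance.

**Corollary 4.1.** *Let $n\ge2$, $\delta\ge\varepsilon$, and $\theta<\infty$. If $o$ is attainable for $(r,\delta)$, then for every plant in $\mathcal P(K,\delta)$ and every $\|e(0)\|_h\le r$, the RTC achieves*

$$|e_1(t)|\le A^n\,o(t/A)\quad(t\ge0),\qquad A=4nC\,\omega\big(\max\{r,\delta\}/\varepsilon\big).$$

**Proof.** Put $a=\max\{r,\delta\}/(4n)$. Theorem 2.1(b) gives $o(t)\ge(\delta/(4n))^n$ for all $t$. It follows that $o(a)\ge a^n$ if $r\le\delta$. If $r>\delta$, Theorem 2.1(a) gives $o(a)\ge r^n-a^n\ge a^n$.

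For $t\le Aa$, (12) yields $|e_1|\le(Aa)^n\le A^no(t/A)$. For $t\ge Aa$, (13) yields $|e_1|\le(A\delta/(4n))^n\le A^no(t/A)$. ∎

### 4.2. Parameter sensitivity analysis

Table 1 summarizes the two design choices. If a bound $K$ is known, the constant function $\omega=(80nK^2)^n$ gives $\theta=1$, and (12) and (13) have exactly the orders of Theorem 2.1 above $\varepsilon$. Unknown directions alone therefore cost only a constant factor. The numerical constants are conservative.

**Table 1.** Effect of the design parameters on the guarantees.

| Parameter | Increasing it | Decreasing it |
|---|---|---|
| $\varepsilon$ | Smaller factor $\omega(\bar\delta/\varepsilon)$ | Lower error floor $C\varepsilon\omega(1)$ |
| Growth of $\omega$ | Smaller $\theta$ and $C$ | Closer to the optimal order at large scales |

## 5. Sharpness and scope

### 5.1. An obstruction from order three

In this section, a *controller* is any deterministic causal map from continuous error signals to measurable inputs with $|v|\le1$. It is required to be well posed: for every plant satisfying Assumption 2.1, each closed-loop solution on an interval $[0,t]$, $t\ge0$, extends to $[0,\infty)$. Arbitrary memory and time dependence are allowed.

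**Theorem 5.1.** *Let $n\ge3$, $0<\delta_0<\infty$, $\delta_0\le\delta_1\le\infty$, and $e(0)=(0,\dots,0,\delta_0)$. Suppose that, for each finite $\delta\in[\delta_0,\delta_1]$, a controller ensures $\sup_t|e_1(t)|\le B\delta^n$ on all nominal chains of level $\delta$. Let $K\ge1$ satisfy*

$$\left(\frac K{256n}\right)^{n-2}>2^{n+6}B. \tag{15}$$

*Then there is a plant with $w=0$, $g_i=1$ for $i\ne n-1$, and piecewise constant $g_{n-1}(t)\in\{1/K,1\}$ that has a closed-loop solution from $e(0)$ with*

$$\limsup_{t\to\infty}|e_1(t)|\ge\left(\frac{\delta_1}{4n}\right)^n.$$

*For $\delta_1=\infty$, this solution is unbounded.*

**Proof.** Given in Appendix D.

**Remark 5.1.** Taking $\delta_0=\delta_1$ large shows that, for $n\ge3$, no controller satisfying (12) on nominal chains can enforce one steady-state bound for all gains and initial states, even without disturbances. The positive, gain-dependent floor in (13) is therefore unavoidable. Karafyllis and Krstic (2023) gave different obstructions to parameter-independent bounds, based on unmatched terms rather than saturation.

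### 5.2. Exact condition on the loss factor

Fix $\varepsilon>0$. Call a controller *$\omega$-universal* if, for each $K$, there is a constant $C$ such that (12) and (13) hold for all $\delta$, all plants in $\mathcal P(K,\delta)$, and all closed-loop solutions.

**Theorem 5.2.** *For a loss function $\omega$, an $\omega$-universal controller exists if and only if $n\le2$ or $\omega$ is unbounded. If $n\ge3$ and $\omega$ is bounded, even (13) alone cannot be achieved for all $K$.*

**Proof.** Given in Appendix E, which uses a separate controller for $n\le2$.

### 5.3. Perturbations of linear growth

The electromechanical actuator model of Shahna et al. (2025) contains linear spring and damping terms. With a bounded load, it is covered by the following semiglobal statement with $n=2$.

**Corollary 5.1.** *Let $n\ge2$, $|u|\le U$, $1/K_0\le\sigma_ig_i\le K_0$, and $|\phi_i|\le L(1+|x_1|+\dots+|x_i|)$. Let $x_{1d}$ and $\dot x_{1d}$ be bounded. Use the default $x^m$, $\omega(r)=1+\log r$, and $\varepsilon=U^{-1/(n-1)}$. Then, as $U\to\infty$, uniformly on bounded sets of initial states,*

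$$|x_1(t)-x_{1d}(t)|=O\big(U^{-1/(n-1)}(\log U)^{5n}\big)\qquad\text{for }t\ge U^{-1/n}(\log U)^2.$$

**Proof.** Put $\rho=U^{-1/n}(\log U)^2$. For large $U$, we have $\rho\le1$ and $1/U\le\rho^n$. Hence $|w_i|=O(\rho^{n+1-i})$ on $\|e\|_h<\rho$. On this region, (4) holds with $K=2K_0$ and

$$\delta=O\big(\rho^{n/(n-1)}\big)=O\big(U^{-1/(n-1)}(\log U)^4\big).$$

Also, $\|e(0)\|_h=O(U^{-1/n})$, and $C$ does not depend on $U$. The bound in (12) and the time in (13) are thus $O(U^{-1/n}\log U)$, which is below $\rho$ for large $U$. The regional part of Theorem 4.1 and (3) give the claim. ∎

## 6. Conclusion

Under Assumption 2.1, one saturated controller provides global finite-time bounds on the true tracking error without knowledge of the gains, their signs, or the perturbation bounds. Above a chosen resolution, its radius and settling time have the optimal worst-case order up to an arbitrarily slowly growing factor. Deterministic controllers can avoid this factor precisely for orders one and two. The results use exact full-state measurements and have not been tested experimentally. Smaller constants and multi-input systems are natural subjects for further work.

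## Appendix A. Proof of Theorem 2.1

**Lemma A.1.** *Let $m\ge1$, and let $y^{(m-1)}$ be absolutely continuous on a closed interval of length $\ell$. If $y^{(m)}\ge a>0$ almost everywhere, or $y^{(m)}\le-a$ almost everywhere, then $\max|y|\ge a(\ell/(2m))^m$.*

**Proof.** The $m$th finite difference of $y$ with step $\ell/m$ has modulus at most $2^m\max|y|$. It also equals the integral of $y^{(m)}(t_0+\tau_1+\dots+\tau_m)$ over $[0,\ell/m]^m$, where $t_0$ is the left endpoint. Its modulus is therefore at least $a(\ell/m)^m$. ∎

For (a), integrate $e_1^{(n)}=v\ge-1$.

For (b), $e_1^{(n)}=v+w_i^{(n-i)}$. The last term is a sinusoid with amplitude $4^{n-i}\ge4$ and angular frequency $4/\delta$. In each period it is at least $2$ on an interval of length $\pi\delta/6>\delta/2$. Apply Lemma A.1 there with $m=n$, $a=1$, and $\ell=\delta/2$. ∎

## Appendix B. Proof of Theorem 3.1

By (7), and because $\max_j|z_j|\le1$,

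$$z_i=y_i+\sum_{j<i}\pm4^{i-j}y_j,\qquad |y_i|\le5. \tag{16}$$

The signs are constant between resets.

*Part (a).* Since $o_j\ge R^{n+1-j}$, the inequality $R\ge6\|e\|_h$ gives $|y_j|\le6^{-(n+1-j)}$. Hence

$$|z_i|\le\tfrac16\sum_{k\ge0}(2/3)^k=\tfrac12.$$

This covers $t=0$. A reset multiplies $o_j$ by at least $16^{n+1-j}$, because $M$ is nondecreasing in $R$. Thus $|y_j^+|\le5\cdot16^{-(n+1-j)}$, and

$$|z_i^+|\le\tfrac5{16}\sum_{k\ge0}4^{-k}=\tfrac5{12}.$$

*Part (b).* Put $\lambda_j=M^{j-n}/R$ for $0\le j\le n$. Then $o_{j+1}/o_j=\lambda_j$ for $j\ge1$, and $|\dot R|/R\le\lambda_0$. With $m=n+1-j$, the function $\log o_j$ is Lipschitz in $\log R$ with constant $m+m(m-1)/(2n)\le2n$. Writing $y_{n+1}=v$, we obtain almost everywhere

$$\dot y_j=\lambda_j\left(g_jy_{j+1}+\frac{w_j}{o_{j+1}}\right)-y_j\frac{\dot o_j}{o_j},\qquad \left|y_j\frac{\dot o_j}{o_j}\right|\le10n\lambda_0\le\frac{10n}M\lambda_j. \tag{17}$$

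For $j<n$, (10) gives $|w_j|/o_{j+1}\le(\delta/R)^{n-j}\le1/(2K)$. Therefore $|\dot y_j|\le(5K+\frac12+\frac18)\lambda_j\le6K\lambda_j$, and

$$\sum_{j<i}4^{i-j}|\dot y_j|\le6K\lambda_i\sum_{k\ge1}(4/M)^k\le\frac{30K}M\lambda_i. \tag{18}$$

This estimate does not depend on the direction estimates.

Now let $s_i=\sigma_i$ and $|z_i|\ge1/2$. If $i<n$, then $y_{i+1}=z_{i+1}-4\sigma_iz_i$, so

$$\operatorname{sgn}(z_i)\left(g_iy_{i+1}+\frac{w_i}{o_{i+1}}\right)\le-|g_i|(4|z_i|-1)+\frac1{2K}\le-\frac1{2K}.$$

If $i=n$, then $v=-\sigma_n\operatorname{sgn}z_n$, and the same expression is at most $-|g_n|+|w_n|\le-1/K$. In both cases, (16)–(18) yield

$$\frac d{dt}|z_i|\le\lambda_i\left(-\frac1{2K}+\frac{10n+30K}M\right)\le0.$$

The absolutely continuous function $|z_i|$ starts at or below $1/2$, so it cannot exceed $1/2$. ∎

## Appendix C. Proof of Theorem 4.1

Work on a maximal interval $[0,t_{max})$ on which the solution exists, resets do not accumulate, and $\|e\|_h<\rho$. In the global case, $\rho=\infty$. Appendix B uses (4) only along the solution, so Theorem 3.1 applies.

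*Step 1: counting resets.* Put $R_*=\max\{2K\delta,\theta\varepsilon\}$, so that $R\ge R_*$ implies (10). Call a reset at time $t$ *reliable* if $R(t^-)\ge R_*$.

Since $R$ is nonincreasing between resets, (10) holds on the whole interval preceding a reliable reset. By Theorem 3.1, this reset corrects at least one wrong estimate and changes no correct one. Consequently, at most $n$ consecutive resets are reliable.

*Step 2: boundedness.* An unreliable reset leaves $R<16R_*$. If one has occurred in $[0,t]$, then at most $n$ resets follow the last such reset up to time $t$. Hence

$$R(t)\le16^{n+1}R_*\le N\max\{\delta,\varepsilon\}. \tag{19}$$

Otherwise, $[0,t]$ contains at most $n$ resets, and

$$R(t)\le16^nR_0\le N\max\{\|e(0)\|_h,\varepsilon\}. \tag{20}$$

From $|e_i|\le5o_i$ and (6),

$$\|e\|_h\le5RM^{(n-1)/2}\le5\Omega(R). \tag{21}$$

Together with $\Omega(Nr)\le N^2\Omega(r)$, these bounds prove (12) on $[0,t_{max})$.

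*Step 3: global existence.* Each reset increases $R$ by at least $15\varepsilon$, while $\dot R\ge-1$. The number of resets in $[0,t]$ is thus at most $(\sup R+t)/(15\varepsilon)$. By (12), $e$ remains in a compact subset of $\{\|e\|_h<\rho\}$, where $\dot e$ is bounded. If $t_{max}$ were finite, the solution would have a limit there and could be continued, after a reset if necessary. Hence $t_{max}=\infty$.

*Step 4: settling time.* Put $T_0=\Omega(16^nR_0)\le N^2\Omega(\|e(0)\|_h)$. Suppose that all resets in $[0,t]$ are reliable. Their jumps in $R$ then sum to at most $(16^n-1)R_0$. Let $\mu$ be the measure of $\{\tau\le t:R(\tau)>\varepsilon\}$. By (8) and (20),

$$0<R(t)\le16^nR_0-\frac{\mu}{\omega(16^nR_0/\varepsilon)},\qquad\text{so}\qquad\mu<T_0. \tag{22}$$

If $t\ge T_0$, then $R$ has equaled $\varepsilon$ at some time in $[0,t]$, which gives $R(t)\le16^n\varepsilon$. Thus (19) holds for every $t\ge T_0$, whether or not an unreliable reset has occurred. Now (21) proves (13).

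*Step 5: the case $\theta=1$ and $2K\delta\le\varepsilon$.* Here $R_*=\varepsilon$. All resets are reliable, so there are at most $n$. After the last one, $R$ reaches $\varepsilon$ in finite time and stays there. By (22), the set $\{R>\varepsilon\}$ has measure at most $T_0$. Outside it, $|e_1|<o_1=\varepsilon^n\omega(1)^{(n-1)/2}$, which is (14). ∎

## Appendix D. Proof of Theorem 5.1

The construction makes a temporary drop in gain indistinguishable from a disturbance. Write $p=e_{n-1}$, $q=e_n$, and $a_k=\min\{2^k\delta_0,\delta_1\}$. Then

$$e_1^{(n-2)}=p,\qquad\dot p=g_{n-1}q,\qquad|\dot q|\le1.$$

Stage $k\ge0$ starts with $|q|=a_k$ and has two phases.

- The *fast phase* uses $g_{n-1}=1$. It ends at the first time when both $|q|\le a_k/2$ and $|p|\ge a_k^2/32$.
- The *slow phase* uses $g_{n-1}=1/K$. It ends at the first time when $|q|=a_{k+1}$.

At the start of each phase, well-posedness extends the solution with the new gain held constant. The extension is cut at the stopping time, if that time is finite. Every phase lasts at least $\delta_0/2$. By causality, this defines a gain $g_{n-1}(t)$ and a closed-loop solution on $[0,\infty)$.

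Up to any time in stage $k$, the same pair $(e,v)$ solves the nominal chain with

$$w_{n-1}=(g_{n-1}-1)q,\qquad|w_{n-1}|\le a_{k+1}.$$

Extend this disturbance by zero and apply the hypothesis with $\delta=a_{k+1}\le2a_k$. This gives

$$|e_1|\le2^nBa_k^n\qquad\text{throughout stage }k. \tag{23}$$

*The fast phase ends.* Suppose that it does not. If $|q|$ reached $a_k/4$, there would be an interval on which it passes from $a_k/2$ to $a_k/4$ while staying between these values. This interval has length at least $a_k/4$, so $p$ changes by at least $a_k^2/16$ across it. The stopping condition would then hold at one of its endpoints. Hence $|q|>a_k/4$ forever. Since $e_1^{(n-1)}=q$ in this phase, Lemma A.1 makes $e_1$ unbounded, contradicting (23).

*The slow phase ends.* In this phase, $|\dot p|\le2a_k/K$. If it lasted for the time $\ell=Ka_k/128$, then $|p|\ge a_k^2/64$ throughout that time. Lemma A.1 with $m=n-2\ge1$, together with (15), would give

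$$\max|e_1|\ge\frac{a_k^n}{64}\left(\frac K{256n}\right)^{n-2}>2^nBa_k^n,$$

again contradicting (23).

All stages therefore occur. During the first $a_k/2$ time units of stage $k$, we have $e_1^{(n-1)}=q$ and $|q|\ge a_k/2$. On this interval, Lemma A.1 gives

$$\max|e_1|\ge\frac{a_k}2\left(\frac{a_k}{4(n-1)}\right)^{n-1}\ge\left(\frac{a_k}{4n}\right)^n.$$

Since $a_k\to\delta_1$, the claim follows. ∎

## Appendix E. Proof of Theorem 5.2

### E.1. Unbounded $\omega$

The RTC is defined on every continuous error signal. Indeed, Appendix B shows that a reset requires $R<6\|e\|_h$, so $R$ is locally bounded and resets cannot accumulate. Theorem 4.1 shows that it is well posed and $\omega$-universal.

### E.2. Bounded $\omega$ and $n\ge3$

Suppose that (13) holds for all $K$, and take $e(0)=(0,\dots,0,\varepsilon)$. On nominal chains of level $\delta\ge\varepsilon$, (13) bounds $|e_1|$ by a constant times $\delta^n$ after a time independent of $\delta$. Before that time, integration of (2) bounds $|e_1|$ by a constant times $1+\delta+\dots+\delta^{n-1}$. Hence $\sup_t|e_1|\le B\delta^n$ for some $B$ and all $\delta\ge\varepsilon$.

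Theorem 5.1 with $\delta_0=\varepsilon$ and $\delta_1=\infty$ now gives an unbounded solution for a plant in some $\mathcal P(K,0)$. This contradicts (13).

### E.3. Orders $n\le2$

It suffices to treat $\omega=1$. Below, $\lesssim$ denotes inequality up to a factor depending only on $K$, and $b=\max\{\|e(0)\|_h,\varepsilon\}$.

First apply $v=1$ until $e_n$ has changed by $\varepsilon$ in modulus. By (4), this takes at most $K\varepsilon$, and the sign of the change is $\sigma_n$. From then on, the inputs $v=\pm1$ move $e_n$ in either chosen direction at a speed in $[1/K,2K]$.

For $n=1$, continue with $v=-\sigma_1\operatorname{sat}(e_1/\varepsilon)$. Then $|e_1|\le2b$ always, and $|e_1|\le\varepsilon$ after time $3Kb$.

For $n=2$, next drive $e_2$ to zero. The whole initialization lasts at most $3Kb$ and keeps $\|e\|_h\lesssim\max\{b,\delta\}$. Set $r=\max\{\varepsilon,|e_1|^{1/2}\}$ and $c=s=1$. Then repeat the following *trial*, where $\eta=-1$ if $e_1\ge0$ at its start and $\eta=1$ otherwise.

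1. Drive $e_2$ from $0$ to $s\eta cr$ with full input.
2. Drive $s\eta e_2$ back and forth between $cr$ and $cr/2$ with full input, until $e_1$ differs by $r^2/2$ from its value at the start of this step.
3. Drive $e_2$ to $0$ with full input.

Let $\Delta$ be the sum of the absolute net changes of $e_1$ in steps 1 and 3. After the trial, make one of three updates, leaving unlisted variables unchanged.

- (A) If $\Delta>r^2/8$, set $r^+=\max\{r,|e_1|^{1/2}\}$ and $c^+=c/2$.
- (B) If $\Delta\le r^2/8$ and step 2 moved $e_1$ in direction $-\eta$, set $r^+=2r$, $c^+=1$, and $s^+=-s$.
- (S) Otherwise, set $r^+=\max\{\varepsilon,4r/5\}$.

Every trial starts with $|e_1|\le r^2$. This follows by induction, since the final error is at most $13r^2/8$ in (B) and at most $5r^2/8<(4r/5)^2$ in (S).

Each completed step 2 changes $e_1$ by at least $\varepsilon^2/2$, and the switching levels within a trial are a fixed distance apart. Since $\dot e$ is bounded on bounded time intervals, switches do not accumulate, and the controller is well posed.

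*An invariant.* Steps 1 and 3 each last at most $Kcr$, and $|\dot e_1|\le Kr+\delta$. Their total displacement is therefore at most $2Kcr(Kr+\delta)$. In particular,

$$\|e\|_h\le3K\max\{r,\delta\}\ \text{ during the trial},\qquad r^+\le3K\max\{r,\delta\}. \tag{24}$$

We claim that every trial starts with

$$c\ge\psi(r):=\frac r{52K(Kr+\delta)}. \tag{25}$$

The function $\psi$ is nondecreasing and below $1$. Thus (25) holds initially and after (B), and it is preserved by (S). In case (A),

$$(r^+)^2\le\tfrac32r^2+\Delta\le13\Delta\le26Kc\,r^+(Kr^++\delta),$$

which gives $c/2\ge\psi(r^+)$. This proves (25).

*Large trials.* Call a trial *large* if $r\ge r_*:=\max\{2\varepsilon,416K^3\delta\}$. In a large trial, (25) gives $c\ge1/(104K^2)$. During step 2,

$$\sigma_1s\eta\,\dot e_1\ge\frac{cr}{2K}-\delta\ge\frac r{416K^3}.$$

The trial therefore ends within time $210K^3r$, and (B) can occur only if $s\ne\sigma_1$.

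A run of consecutive large trials thus contains at most one update (B). By (25), at most $\log_2(104K^2)$ updates (A) occur on either side of it. Hence at most $J=1+2\log_2(104K^2)$ updates in the run differ from (S). Each of these multiplies $r$ by at most $3K$, whereas each (S) multiplies it by $4/5$. If the run starts at scale $r'$, then after $k$ trials,

$$r\le(4K)^J(4/5)^k\,r'.$$

The run is consequently finite, lasts $\lesssim r'$, and keeps $\|e\|_h\lesssim r'$.

*Conclusion.* By (24), a trial that is not large keeps $\|e\|_h\le3Kr_*$, even if it never ends. Any run that follows it starts at a scale of at most $3Kr_*$. After the initialization and the possible initial run, we therefore have $\|e\|_h\lesssim\max\{\delta,\varepsilon\}$ forever.

These two initial parts last $\lesssim\max\{b,\delta\}$ and keep $\|e\|_h\lesssim\max\{b,\delta\}$. This proves (12), and it proves (13) when $\delta\le b$. When $\delta>b$, (13) follows from (12). ∎

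## References

Bechlioulis, C. P., & Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50.

Berger, T. (2024). Input-constrained funnel control of nonlinear systems. *IEEE Transactions on Automatic Control*, 69. arXiv:2202.05494.

Berger, T., Ilchmann, A., & Ryan, E. P. (2021). Funnel control of nonlinear systems. *Mathematics of Control, Signals, and Systems*, 33. arXiv:2007.10123.

Chitour, Y., Harmouche, M., & Laghrouche, S. (2015). $L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design. *SIAM Journal on Control and Optimization*, 53. arXiv:1411.6262.

Dong, Y., Guo, Z., & Berger, T. (2026). Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837.

Ilchmann, A., Ryan, E. P., & Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7.

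Karafyllis, I., & Krstic, M. (2023). Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties. arXiv:2311.07938.

Liberzon, D., & Nešić, D. (2007). Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Transactions on Automatic Control*, 52.

Liu, Y., Dong, C., Zhang, W., & Zhou, Z. J. (n.d.). Performance-guaranteed switching adaptive control for nonlinear systems with multiple unknown control directions.

Marconi, L., & Isidori, A. (2000). Robust global stabilization of a class of uncertain feedforward nonlinear systems. *Systems & Control Letters*, 41.

Mishra, P. K., & Jagtap, P. (2023). Approximation-free control for unknown systems with performance and input constraints. arXiv:2304.11198.

Ni, J., Huang, X., Rovithakis, G. A., & Yan, Y. (2026). Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme. arXiv:2609.00827.

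Oliveira, T. R., Peixoto, A. J., & Hsu, L. (2015). Global tracking for a class of uncertain nonlinear systems with unknown sign-switching control direction by output feedback. *International Journal of Control*, 88.

Shahna, M. H., Humaloja, J.-P., & Mattila, J. (2025). Model reference-based control with guaranteed predefined performance for uncertain strict-feedback systems. arXiv:2502.03263.

Teel, A. R. (1992). Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters*, 18, 165–171.

Trakas, P. S., & Bechlioulis, C. P. (2026). Output feedback adaptive performance control. arXiv:2608.15758.

Wang, X., Saberi, A., Stoorvogel, A. A., & Grip, H. F. (2012). Control of a chain of integrators subject to actuator saturation and disturbances. *International Journal of Robust and Nonlinear Control*, 22.

Ye, X. (2003). Universal stabilization of feedforward nonlinear systems. *Automatica*, 39.

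Zhang, J.-X., & Yang, G.-H. (2019). Low-complexity tracking control of strict-feedback systems with unknown control directions. *IEEE Transactions on Automatic Control*, 64.
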